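# A NEARLY PERFECT CONTROL VARIATE CAN WORSEN THE DECISION: SHARP LIMITS OF WEIGHTED SAMPLE AVERAGE APPROXIMATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A control variate (CV) can be applied to a stochastic program by reweighting its sample average approximation (SAA). Asymptotically, this multiplies the optimality gap by $1-\rho^2$, where $\rho$ is the correlation between the CV and the influence function. We determine how much of this gain is guaranteed with $n$ runs, for ridge-regularized convex Lipschitz losses, one bounded CV, and a dimension that may grow polynomially in $n$. If the gradient at the optimum has residual standard deviation at most $\gamma\in[1/n,1]$, the worst-case expected gap has exact order $\min\{1,\gamma\sqrt n\}/n$, rather than $\gamma^2/n$. The CV can also do harm. For small $1-\rho^2\ge n^{-2/3}$, we construct an instance, depending on $n$, where it multiplies the mean squared error by $O(1-\rho^2)$ and the expected gap by $\Omega((1-\rho^2)^{-1/2})$. In dimension at least $n$, the best worst-case order for any estimator is $\gamma/n$, attained by discarding a random number of runs.

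## 1 INTRODUCTION

CV reduces Monte Carlo error by exploiting an auxiliary output whose mean is known. Lam and Wang (2025) extended it to nonlinear quantities by evaluating the target functional on a weighted empirical distribution. In stochastic optimization, their method solves a single weighted SAA. They showed that both the asymptotic variance of the solution and the limiting optimality gap are multiplied by $1-\rho^2$. These limits hold for a fixed problem as $n\to\infty$. Plain SAA, on the other hand, has a finite-sample guarantee: for ridge-regularized convex Lipschitz losses, its expected gap is $O(1/n)$ in every dimension. It is natural to ask how far a good CV improves this guarantee.

We answer this question for one bounded CV. Let $\gamma\in[1/n,1]$ bound the standard deviation of the gradient at the optimum after regression on the CV. The weighted solution always has mean squared error $O(\gamma^2/n)$, as the limit theory suggests. Its worst-case expected gap, however, has order

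$$\frac{\min\{1,\gamma\sqrt n\}}{n}$$

once the dimension is large enough. Dimension $O(n^3\log n)$ suffices, and for fixed $\gamma$ so does dimension $O(n)$. Thus a CV can remove all but a fraction $1/n$ of the variance without improving the order of the gap.

The same construction shows that variance reduction can backfire. For each large $n$ and each small $1-\rho^2\ge n^{-2/3}$, there is an instance on which the CV reduces the mean squared error by the promised factor, yet increases the expected gap by a factor of order at least $(1-\rho^2)^{-1/2}$. The losses are smooth and the weights are positive, so the nonconvexity caused by negative weights plays no role.

We also identify what can be achieved. In dimension at least $n$, no estimator has worst-case gap of smaller order than $\gamma/n$, and the weighted SAA attains this order if it is run on a random number of the observations. Finally, our construction shows that the classical stability bound for strongly convex empirical risk minimization (ERM) is tight in polynomial dimension, answering a question of Burla and Livni (2026).

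### 1.1 Related Works

The weighted form of CV goes back to Hesterberg (1996) and Hesterberg and Nelson (1998); see also Glasserman and Yu (2005). Our starting point is Theorem 1 and Corollary 2 of Lam and Wang (2025). Lam and Wang (2026) characterize when side information gives a first-order improvement of the gap. These results are asymptotic for a fixed problem, whereas our instances depend on $n$, so there is no contradiction.

Dimension-free bounds for SAA come from stability (Bousquet and Elisseeff 2002; Shalev-Shwartz et al. 2009). Liu and Tong (2024) bound the distance to the optimum by the gradient noise there, but their gap bound retains a Lipschitz term. Frostig et al. (2015) and Jiang and Pananjady (2026) study instance-dependent rates under quantitative smoothness assumptions. Our upper bound for the weighted SAA combines stability with a covering argument for Bregman divergences in the manner of Carmon et al. (2024). Our remedy adapts online-to-batch conversion (Cesa-Bianchi et al. 2004).

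The closest lower bounds concern overfitting by ERM (Shalev-Shwartz et al. 2009; Feldman 2016; Burla and Livni 2026). From these works we take the idea of assigning to each sample a point that only unseen observations penalize. For $\lambda$-strongly convex losses on the unit ball and $n^{-3/2}\le\lambda\le n^{-1/2}$, Burla and Livni obtain excess risk $\Omega(1/(\lambda n^{3/2}))$ in linear dimension, and ask whether $\Omega(1/(\lambda n))$ is possible. Our main new ingredient, the polynomial certificate in Lemma 2, recovers the missing factor $\sqrt n$.

## 2 CONTROL VARIATES ESTIMATOR FOR STOCHASTIC OPTIMIZATION

We observe i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$. The loss is

$$h(\theta,y)=\tfrac12|\theta|^2+\ell(\theta,y),\qquad\theta\in\mathbb R^d,$$

where $\ell(\cdot,y)$ is convex, differentiable and 1-Lipschitz, and $\ell(0,Y)$ is integrable. Let $\theta^*$ minimize $H(\theta)=\mathbb Eh(\theta,Y)$, and let $\mathcal G(\theta)=H(\theta)-H(\theta^*)$ be the optimality gap. A ridge coefficient $\lambda$ and a Lipschitz constant $L$ reduce to this case by rescaling, which multiplies gaps by $L^2/\lambda$.

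The CV $f=f(X)$ satisfies $\mathbb Ef=0$, $\mathbb Ef^2=1$ and $|f|\le K$. Put

$$S=\nabla h(\theta^*,Y),\qquad\beta=\mathbb E[fS],\qquad R=S-\beta f,\qquad 1-\rho^2=\frac{\mathbb E|R|^2}{\mathbb E|S|^2}.$$

Then $\mathbb ER=\mathbb E[fR]=0$ and $|\beta|^2\le\mathbb E|S|^2\le1$. Let $\mathcal P_d(\gamma)$ be the class of these instances with $\mathbb E|R|^2\le\gamma^2$. Throughout, $c,C>0$ and $n_0$ depend only on $K$, and $n\ge n_0$.

With $F_t=\sum_{i\le t}f_i$ and $V_t=\sum_{i\le t}f_i^2$, the weights of Lam and Wang (2025) for $t$ runs simplify to $(V_t-F_tf_i)/(tV_t-F_t^2)$. To keep them positive, let $\alpha_t$ be the projection of $F_t/\max\{V_t,t/2\}$ onto $[-1/(2K),1/(2K)]$, and define

$$w_i^t=1-\alpha_tf_i,\qquad W_i=\frac{w_i^t}{\sum_{j\le t}w_j^t},\qquad\hat\theta_t=\arg\min_\theta\sum_{i\le t}W_ih(\theta,Y_i).$$

Thus $w_i^t\in[1/2,3/2]$ and $W_i\in[1/(3t),3/t]$. By Hoeffding's inequality, the event

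$$E_t=\{V_t\ge t/2,\ |F_t|\le t/(4K)\}$$

has probability at least $1-3\exp(-ct)$. On $E_t$, the $W_i$ are exactly the original weights and $\sum_iW_if_i=0$. Our lower bounds hold however the estimator is defined outside this event. We write $\hat\theta_{\rm SAA}$ for the solution with equal weights $1/n$.

All these solutions, and $\theta^*$, lie in the unit ball, where $H$ is 2-Lipschitz. The Bregman divergence

$$\Delta(\theta,Y)=h(\theta,Y)-h(\theta^*,Y)-\langle S,\theta-\theta^*\rangle$$

is nonnegative, is 4-Lipschitz on that ball, and has mean $\mathcal G(\theta)$.

**Lemma 1.** *Consider an instance in $\mathcal P_d(\gamma)$ with $1/n\le\gamma\le1$. Let $n/2\le t\le n+1$ and $\xi_t=\sum_{i\le t}w_i^tS_i$. Then, for $i\le t$,*

$$\mathbb E|\xi_t|^2\le C\gamma^2n,\qquad\mathbb E|\hat\theta_t-\theta^*|^2\le C\gamma^2/n,\qquad\mathbb E\Delta(\hat\theta_t,Y_i)\le C\gamma^2/n.$$

*Moreover, replacing or appending one observation changes $\alpha_t$ by at most $C/n$.*

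*Proof.* Write

$$\xi_t=\sum_{i\le t}R_i-\alpha_t\sum_{i\le t}f_iR_i+\beta\sum_{i\le t}w_i^tf_i.\tag{1}$$

The first two terms have $L^2$ norms at most $\gamma\sqrt t$. The third is $O(t)$ and vanishes on $E_t$, so its $L^2$ norm is at most $Cn^{-2}$. This proves the first bound.

Strong convexity gives $|\hat\theta_t-\theta^*|\le2|\xi_t|/t$, which proves the second. Comparing the objective at $\hat\theta_t$ and $\theta^*$ gives $\sum_iw_i^t\Delta(\hat\theta_t,Y_i)\le2|\xi_t|^2/t$, and the third follows by exchangeability.

Finally, one observation changes $F_t$ and $\max\{V_t,t/2\}$ by $O(1)$, while $|F_t|\le Kt$. Their ratio therefore changes by $O(1/t)$. ∎

## 3 CHALLENGES IN PASSING FROM VARIANCE TO OPTIMALITY GAP

In the limit theory, a quadratic expansion of $H$ converts the error of the solution into its gap. The limiting law of $n\mathcal G(\hat\theta_n)$ then has mean $\frac12\operatorname{tr}(\nabla^2H(\theta^*)^{-1}\operatorname{Cov}R)\le\gamma^2/2$. Lemma 1 confirms this order for $\Delta$ at the observed runs. The gap, however, is the mean of $\Delta$ at a fresh run.

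To separate the two, we give each run a random label, so that a sample determines a set $A$ of labels. We seek points $v_A$ such that the penalty of label $j$ vanishes at $v_A$ when $j\in A$ and is large otherwise. The small residual noise should then push the solution to a multiple of $v_A$.

Convexity is the obstacle. A mixture of several such points has a smaller norm, so the ridge term prefers it. Excluding all mixtures requires an optimality certificate made of short subgradients. We obtain one from the identity $1-t^p=(1-t)(1+\dots+t^{p-1})$, in a space of polynomials whose degree-$p$ part has weight proportional to $p^{-1/2}$.

## 4 THEORETICAL LIMITS FOR THE WEIGHTED ESTIMATOR

Our main result gives the exact worst-case order of the gap in high dimension.

**Theorem 1** Let $1/n\le\gamma\le1$.

(a) For every $d$ and every instance in $\mathcal P_d(\gamma)$,

$$\mathbb E\mathcal G(\hat\theta_n)\le\frac Cn\min\Big\{1,\ \gamma\sqrt n,\ \gamma^2+\frac{d\log n}{n}\Big\}.$$

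(b) If $d\ge Cn\min\{\gamma^{-11},\,n^2\log n\}$, there is an instance in $\mathcal P_d(\gamma)$ with $1-\rho^2\le9\gamma^2$ and

$$\mathbb E\mathcal G(\hat\theta_n)\ge\frac cn\min\{1,\gamma\sqrt n\}.$$

Part (a) shows that the asymptotic order $\gamma^2/n$ is valid when $d\log n\le\gamma^2n$. It also shows that, for small fixed $\gamma$, the linear dimension in (b) is necessary up to a logarithm. The next theorem compares the weighted and plain solutions on the same instance.

**Theorem 2** Let $600\le s\le n^{1/3}$. There is an instance with $d\le Cn^3\log n$ and $1-\rho^2=s^{-2}$ such that

$$\frac{\mathbb E|\hat\theta_n-\theta^*|^2}{\mathbb E|\hat\theta_{\rm SAA}-\theta^*|^2}\le C(1-\rho^2),\qquad\frac{\mathbb E\mathcal G(\hat\theta_n)}{\mathbb E\mathcal G(\hat\theta_{\rm SAA})}\ge\frac{c}{\sqrt{1-\rho^2}}.$$

The instances in both theorems have a finite sample space and $C^\infty$ losses that are quadratic near $\theta^*$. Their solution map is locally linear in the distribution, and its influence function is a scalar multiple of one fixed vector. Hence the limit theory of Lam and Wang (2025) applies to each instance, and $\rho$ is exactly their correlation.

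### 4.1 The Upper Bound

*Proof of Theorem 1(a).* Lemma 1 and the Lipschitz property give $\mathbb E\mathcal G(\hat\theta_n)\le C\gamma/\sqrt n$.

Let $\hat\theta'$ be the solution after replacing $(X_1,Y_1)$ by an independent copy. By Lemma 1, the vector $(W_i)$ changes by at most $C/n$ in $\ell_1$ norm. The objective thus changes by a $C/n$-Lipschitz function, and strong convexity gives $|\hat\theta'-\hat\theta_n|\le C/n$. Consequently $\Delta(\hat\theta',Y_1)\le\Delta(\hat\theta_n,Y_1)+\delta$ with $\delta=C/n$.

Set $\psi_\theta=\min\{\Delta(\theta,\cdot),\delta\}$, and let $P$ and $P_n$ denote the population and unweighted empirical means. Then $\Delta(\hat\theta',Y_1)\le\psi_{\hat\theta'}(Y_1)+\Delta(\hat\theta_n,Y_1)$. Since $\hat\theta'$ is independent of $Y_1$ and has the law of $\hat\theta_n$,

$$\mathbb E\mathcal G(\hat\theta_n)\le\mathbb EP\psi_{\hat\theta_n}+C\gamma^2/n.\tag{2}$$

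As $\psi_\theta\le\delta$, this proves the bound $C/n$.

For fixed $\theta$, the inequality $\exp(-x)\le1-x/2$ on $[0,1]$ gives

$$\mathbb E\exp\{(n/\delta)(P\psi_\theta/2-P_n\psi_\theta)\}\le1.$$

Take an $n^{-2}$-net of the unit ball with at most $(3n^2)^d$ points. By Jensen's inequality, the expected maximum of $P\psi_\theta/2-P_n\psi_\theta$ over the net is at most $\delta d\log(3n^2)/n$. Since $\psi_\theta$ is 4-Lipschitz in $\theta$,

$$\mathbb EP\psi_{\hat\theta_n}\le2\,\mathbb EP_n\Delta(\hat\theta_n,\cdot)+Cd\log n/n^2.$$

Lemma 1 and Eq. (2) complete the proof. ∎

### 4.2 A Polynomial Certificate

Fix an integer $D\ge2$ and a real number $b\ge2D$. Define

$$k=\lceil100b^2\rceil,\qquad\Gamma=36\sqrt{bD},\qquad\eta=10^{-16}D/b,$$

and let $\mathcal A$ be the family of sets $A\subset\{1,\dots,k\}$ with $\big||A|-b\big|\le b/D$.

**Lemma 2.** *In some dimension $d_0\le Cb^4(\log b)/D$, there are vectors $e$, $v_A$ and $g_{j,A}$, for $j\in A\in\mathcal A$, such that:*

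1. *$|e|=1$, $|v_A|\le2$, $|g_{j,A}|\le\Gamma$ and $|\langle g_{j,A},e\rangle|\le2$.*
2. *$|A|^{-1}\sum_{j\in A}g_{j,A}=e-v_A$.*
3. *If $j\in A\cap A'$, then $|\langle g_{j,A'},v_A\rangle|\le\eta$.*
4. *If $j\notin A$, then $\langle g_{j,A'},v_A\rangle\ge D/2000$ for some $A'\in\mathcal A$ containing $j$.*

*Proof.* We first work in $\bigoplus_{p=0}^D(\mathbb R^k)^{\otimes p}$ and then reduce the dimension.

*Step 1: the points.* Let $\omega_0=1$ and $\omega_p=(pD)^{-1/2}$ for $1\le p\le D$, so that $\sum_{p\ge1}\omega_p\le2$. Put

$$\kappa(t)=\sum_{p=0}^D\omega_pt^p,\qquad\phi(u)=\big(\sqrt{\omega_p}\,u^{\otimes p}\big)_{p=0}^D.$$

This is the usual feature map of the kernel $\langle\phi(u),\phi(u')\rangle=\kappa(\langle u,u'\rangle)$. For $A\in\mathcal A$, set

$$u_A=\mathbf 1_A/\sqrt b,\qquad\mu=|u_A|^2=|A|/b,\qquad e=\phi(0),\qquad v_A=\phi(u_A)/\kappa(\mu).$$

Since $|\mu-1|\le1/D$, we have $\mu^p\in[1/4,3]$ for $p\le D$, and $\kappa(\mu)\in[1,7]$. Also $|v_A|^2=\langle e,v_A\rangle=1/\kappa(\mu)$, so $|v_A|\le1$ and $|e-v_A|\le1$.

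*Step 2: the certificate.* Define

$$T_p=\sum_{q=p}^D\omega_q\mu^q\le6,\qquad Q(t)=\sum_{p=1}^DT_pt^{p-1}.$$

Then $\kappa(\mu)-\kappa(\mu t)=(1-t)Q(t)$. For $u\in\mathbb R^k$ and $t=\langle u_A,u\rangle/\mu$, this gives

$$\langle e-v_A,\phi(u)\rangle=(1-t)Q(t)/\kappa(\mu).$$

For $j\in A$, let $y_j=\sqrt b\,\mathbf 1_{\{j\}}-u_A/\mu$. Direct calculation shows that

$$\langle y_j,u_A\rangle=0,\qquad\sum_{j\in A}y_j=0,\qquad|y_j|^2\le b,\qquad t+\langle y_j,u\rangle=\sqrt b\,u_j.$$

Let $z_j$ have degree-zero component $0$ and degree-$p$ component

$$\frac{T_p}{\kappa(\mu)\mu^{p-1}\sqrt{\omega_p}}\operatorname{Sym}\big(y_j\otimes u_A^{\otimes(p-1)}\big),$$

where Sym averages over the $p$ positions of $y_j$. Then $\langle z_j,\phi(u)\rangle=\langle y_j,u\rangle Q(t)/\kappa(\mu)$ and $\sum_{j\in A}z_j=0$. Hence $g_{j,A}=e-v_A-z_j$ satisfies property 2, together with the key identity

$$\langle g_{j,A},\phi(u)\rangle=(1-\sqrt b\,u_j)\,Q(t)/\kappa(\mu).\tag{3}$$

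*Step 3: the estimates.* The $p$ tensors averaged in Sym are orthogonal because $y_j\perp u_A$. Therefore

$$|z_j|^2=\sum_{p=1}^D\frac{T_p^2|y_j|^2}{\kappa(\mu)^2\mu^{p-1}p\,\omega_p}\le144\,b\sqrt D\sum_{p=1}^Dp^{-1/2}\le288\,bD,$$

and $|g_{j,A}|\le18\sqrt{bD}$. We also have $\langle g_{j,A},e\rangle=1-1/\kappa(\mu)\in[0,1]$. By Eq. (3), $\langle g_{j,A'},v_A\rangle=0$ whenever $j\in A\cap A'$.

If $j\notin A$, form $A'$ by replacing one element of $A$ with $j$. The two sets have the same $\mu$ and $Q$, and $|A|\ge b/2\ge D$. Eq. (3) gives

$$\langle g_{j,A'},v_A\rangle=\frac{Q(1-1/|A|)}{\kappa(\mu)^2}\ge\frac1{196}\sum_{p=1}^DT_p=\frac1{196}\sum_{q=1}^Dq\,\omega_q\mu^q\ge\frac D{1176}.$$

*Step 4: the dimension.* We use the lemma of Johnson and Lindenstrauss (1984) in its inner-product form. For $N\ge2$ vectors and $0<\varepsilon<1$, some linear map into dimension $O(\varepsilon^{-2}\log N)$ changes every inner product $\langle v,v'\rangle$ among them by at most $\varepsilon|v||v'|$. Applying it with $\varepsilon/4$ and rescaling, we may also keep $|e|=1$.

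Here $\log N=O(b\log b)$, and we take $\varepsilon=\eta/(18\sqrt{bD})$. This gives the stated dimension. Property 2 survives by linearity, norms at most double, and the inner products in Step 3 change by at most $\eta$. ∎

### 4.3 The Hard Instances

For each label $j$, define on $\mathbb R^{d_0}$

$$B_j^0(x)=\max\Big\{0,\ \max_{A\in\mathcal A:\,j\in A}|\langle g_{j,A},x\rangle|-11\eta,\ 3\big(|\langle e,x\rangle|-21\big)\Big\}.$$

Let $B_j$ be its convolution with a smooth symmetric probability density supported in the ball of radius $\eta/\Gamma$. Then $B_j$ is smooth, convex and $\Gamma$-Lipschitz. It vanishes near the origin, and $B_j\ge B_j^0$ by Jensen's inequality. Properties 1 and 3 give

$$B_j(\zeta v_A)=0\qquad\text{if }j\in A\text{ and }|\zeta|\le10.\tag{4}$$

For $|t|\ge70$, the last term of $B_j^0$ dominates throughout the ball of radius $2\eta/\Gamma$ around $te$, because $|\langle g_{j,A},e\rangle|\le2$. Hence

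$$B_j(te)\le3|t|,\qquad\nabla B_j(te)=3\operatorname{sign}(t)\,e\qquad\text{if }|t|\ge70.\tag{5}$$

An instance has parameters $(D,M,a,a')$, where $M$ is a positive integer, $b=n/M\ge2D$, and

$$0<a\le10^{-4}/\sqrt D,\qquad0\le a'\le1/3,\qquad M=1\ \text{ or }\ b\ge100D^2.$$

The decision is $\theta=(\theta_1,\dots,\theta_M)\in(\mathbb R^{d_0})^M$. Let $Y=(I,J,Z,f)$ have independent components, uniform on $\{1,\dots,M\}$, $\{1,\dots,k\}$, $\{\pm1\}$ and $\{\pm1\}$, and let $X=f$. With $\bar e=(e,\dots,e)/\sqrt M$ and $r=a/\sqrt{Mn}$, set

$$\ell(\theta,Y)=-(aZ+a'f)\langle\bar e,\theta\rangle+\frac r{3\Gamma}B_J(\theta_I/r).$$

This loss is 1-Lipschitz, $\theta^*=0$, and $S=-(aZ+a'f)\bar e$. Thus $\mathbb E|R|^2=a^2$, $1-\rho^2=a^2/(a^2+a'^2)$, and

$$\mathcal G(\theta)=\frac{|\theta|^2}2+\frac r{3\Gamma Mk}\sum_{m=1}^M\sum_{j=1}^kB_j(\theta_m/r).\tag{6}$$

For weights summing to one, the weighted objective equals $r^2\sum_m\Psi_m(\theta_m/r)$, where

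$$\Psi_m(x)=\frac{|x|^2}2-\zeta\langle e,x\rangle+\Lambda\sum_{i:I_i=m}W_iB_{J_i}(x),$$

$$\zeta=\sqrt n\sum_iW_i\Big(Z_i+\frac{a'}af_i\Big),\qquad\Lambda=\frac1{3\Gamma r}=\frac M{108\,a\sqrt D}\ge92M.$$

**Lemma 3.** *Every such instance satisfies $\mathbb E\mathcal G(\hat\theta_n)\ge c\,a\sqrt D/n$.*

*Proof.* Call block $m$ *good* if $1/10\le|\zeta|\le10$ and the labels $J_i$ with $I_i=m$ are distinct and form a set $A\in\mathcal A$.

We first show that each block is good with probability at least $1/2$. Its number of runs equals $b$ if $M=1$. Otherwise Chebyshev's inequality places this number within $b/D$ of $b$, except with probability $D^2/b\le0.01$. Given such a count, a label repeats with probability at most $(3b/2)^2/(2k)<0.02$.

Conditionally on the controls and on $E_n$, we have $\zeta=\sqrt n\sum_iW_iZ_i$. Its variance lies in $[1,3]$ and its summands are bounded by $3/\sqrt n$. The Chebyshev and Berry–Esseen inequalities bound the probability of $|\zeta|\notin[1/10,10]$ by $0.03+0.08+C/\sqrt n$. A union bound proves the claim.

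In a good block, $\Lambda W_i\ge30/b\ge10/|A|$. Since $B_j\ge0$, property 2 gives

$$\Lambda\sum_{i:I_i=m}W_iB_{J_i}(x)\ge\frac{|\zeta|}{|A|}\sum_{j\in A}\big(|\langle g_{j,A},x\rangle|-11\eta\big)\ge\zeta\langle e-v_A,x\rangle-110\eta.$$

Properties 2 and 3 also give $|\langle e-v_A,v_A\rangle|\le\eta$. By Eq. (4), it follows that $\Psi_m(\zeta v_A)\le-\frac12\zeta^2|v_A|^2+100\eta$. Combining the two bounds,

$$\Psi_m(x)-\Psi_m(\zeta v_A)\ge\tfrac12|x-\zeta v_A|^2-210\eta.$$

Thus every $x$ with $\Psi_m(x)\le\Psi_m(\zeta v_A)+\eta$ lies within $21\sqrt\eta$ of $\zeta v_A$. For such an $x$ and every $j\notin A$, property 4 yields

$$B_j(x)\ge\frac D{20000}-21\Gamma\sqrt\eta-11\eta\ge10^{-5}D.\tag{7}$$

This applies in particular to the minimizer of $\Psi_m$. At least half of the labels lie outside $A$, and $rD/\Gamma=a\sqrt D/(36n)$. Taking expectations in Eq. (6) proves the lemma. ∎

*Proof of Theorem 1(b).* Take $M=1$, $D=\lfloor n/2\rfloor$, $a=\min\{\gamma,10^{-4}/\sqrt D\}$ and $a'=1/3$. Lemma 3 gives the claimed bound in dimension $O(n^3\log n)$.

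The alternative dimension $n\gamma^{-11}$ matters only when $\gamma\ge n^{-1/2}$. In that case keep $a'=1/3$ and take

$$D=\min\{\lceil2/\gamma^2\rceil,\lfloor n/2\rfloor\},\qquad M=\max\{1,\lfloor n/(100D^2)\rfloor\},\qquad a=10^{-4}/\sqrt D\le\gamma.$$

Lemma 3 gives a gap of at least $c/n$. Since $b\le200D^2$, the dimension satisfies $Md_0\le CnD^5\log D\le Cn\gamma^{-11}$. For larger $d$, add coordinates on which $\ell$ does not depend. ∎

*Proof of Theorem 2.* Take $M=1$, $D=\lfloor n/2\rfloor$, $a=10^{-4}/\sqrt D$ and $a'=a\sqrt{s^2-1}$. Then $r$ has order $1/n$ and $3\Lambda<280$. Lemmas 1 and 3 give

$$\mathbb E|\hat\theta_n|^2\le Cr^2,\qquad\mathbb E\mathcal G(\hat\theta_n)\ge c/n.$$

With equal weights, $\zeta/s$ is a standardized sum of i.i.d. variables bounded by $\sqrt2$. The Berry–Esseen inequality gives $\mathbb P(|\zeta|<350)\le C/s$ and $\mathbb P(|\zeta|\ge s)\ge1/4$.

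If $|\zeta|\ge350$, Eq. (5) shows that $(\zeta-3\Lambda\operatorname{sign}\zeta)e$ is a stationary point of $\Psi_1$. Therefore

$$\hat\theta_{\rm SAA}=r(\zeta-3\Lambda\operatorname{sign}\zeta)e,\qquad\mathcal G(\hat\theta_{\rm SAA})\le r^2(\zeta^2/2+3\Lambda|\zeta|)\le Cr^2\zeta^2.$$

On the event $|\zeta|\ge s$ this solution has norm at least $rs/2$. Hence $\mathbb E|\hat\theta_{\rm SAA}|^2\ge r^2s^2/16$, which proves the first claim.

If $|\zeta|<350$, strong convexity gives $|\hat\theta_{\rm SAA}|\le r|\zeta|$, so the gap is at most $700r$. Since $s^3\le n$,

$$\mathbb E\mathcal G(\hat\theta_{\rm SAA})\le C\Big(\frac{s^2}{n^2}+\frac1{sn}\Big)\le\frac C{sn},$$

which proves the second claim. ∎

The proof also explains the reversal. The noise in plain SAA usually carries its solution past the region where it would overfit. The CV removes that noise and leaves the solution in this region.

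## 5 FURTHER DISCUSSIONS

### 5.1 The Best Possible Gain and a Remedy

The next theorem separates the difficulty of the problem from the weakness of the estimator.

**Theorem 3** Let $1/n\le\gamma\le1$, and let $\nu$ be uniform on $\{\lceil n/2\rceil,\dots,n\}$, independently of the data. For every $d$ and every instance in $\mathcal P_d(\gamma)$,

$$\mathbb E\mathcal G(\hat\theta_\nu)\le C\gamma/n.$$

If $d\ge n$, every estimator has expected gap at least $c\gamma/n$ on some instance in $\mathcal P_d(\gamma)$, even if it knows $\ell$ and the law of $X$.

In high dimension, the attainable factor is therefore $\gamma$, the square root of the asymptotic factor. In the dimensions of Theorem 1(b), using all $n$ runs misses this optimum by a factor of order $\min\{1/\gamma,\sqrt n\}$. The remedy still requires only one weighted solve and no knowledge of $\gamma$.

*Proof of the upper bound.* The analysis uses one additional independent run. For $\lceil n/2\rceil\le t\le n+1$, let

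$$\Phi_t(\theta)=\langle\xi_t,\theta-\theta^*\rangle+\sum_{i\le t}w_i^t\Delta(\theta,Y_i).$$

This function is $t/2$-strongly convex and is minimized at $\hat\theta_t$. Its minimum $m_t$ lies in $[-|\xi_t|^2/t,\,0]$.

For $t\le n$, write $\delta_t=\hat\theta_{t+1}-\hat\theta_t$. Appending a run changes each old weight $w_i^t$ by at most $C/n$, and the new divergence is nonnegative. Hence

$$m_{t+1}\ge m_t+\frac t4|\delta_t|^2+\langle\xi_{t+1}-\xi_t,\hat\theta_{t+1}-\theta^*\rangle-\frac Cn\sum_{i\le t}\Delta(\hat\theta_{t+1},Y_i).\tag{8}$$

By Eq. (1), $\xi_{t+1}-\xi_t=N_t+\varepsilon_t$ with $N_t=(1-\alpha_tf_{t+1})R_{t+1}$. The remainder $\varepsilon_t$ consists of $-(\alpha_{t+1}-\alpha_t)\sum_{i\le t+1}f_iR_i$ and two terms of $L^2$ norm $O(n^{-2})$. Thus $\mathbb E|\varepsilon_t|^2\le C\gamma^2/n$.

Given the first $t$ runs, $N_t$ has mean zero, so $\mathbb E\langle N_t,\hat\theta_t-\theta^*\rangle=0$. Also $\mathbb E|N_t|^2\le C\gamma^2$ and $\langle N_t,\delta_t\rangle\ge-t|\delta_t|^2/8-2|N_t|^2/t$. Taking expectations in Eq. (8), and using Lemma 1 and Cauchy–Schwarz for the remaining terms, gives

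$$\frac t8\,\mathbb E|\delta_t|^2\le\mathbb Em_{t+1}-\mathbb Em_t+C\gamma^2/n.$$

The right sides sum over $t$ to at most $C\gamma^2$, so $\mathbb E|\delta_\nu|^2\le C\gamma^2/n^2$. Finally,

$$\mathbb E\mathcal G(\hat\theta_t)=\mathbb E\Delta(\hat\theta_t,Y_{t+1})\le\mathbb E\Delta(\hat\theta_{t+1},Y_{t+1})+4\,\mathbb E|\delta_t|.$$

Averaging over $t$ and applying Lemma 1 proves the bound. ∎

*Proof of the lower bound.* We use Assouad's method (Tsybakov 2009) and may take $d=n$. For $\chi\in\{\pm1\}^n$, let $Z\in\{\pm1\}^n$ have independent coordinates with means $\chi_j/(4\sqrt n)$. Independently, let $X=f$ be a uniform sign and $J$ be uniform on $\{1,\dots,4n\}$. Put $Y=(Z,f,J,\chi_J)$, where $\chi_j=0$ for $j>n$. With $\delta=\gamma/(12n)$, define

$$\ell(\theta,Y)=-\frac\gamma{3\sqrt n}\langle Z,\theta\rangle-\frac{f\theta_1}3+\frac{\mathbf 1\{J\le n\}}3\sqrt{\delta^2+(\theta_J-\delta\chi_J)^2}.$$

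This is the same function of $(\theta,Y)$ for every $\chi$. Each instance belongs to $\mathcal P_n(\gamma)$, has $\theta^*=\delta\chi$, and satisfies

$$\mathcal G(\theta)\ge\frac\delta{30n}\,\#\{j:\theta_j\chi_j\le0\}.$$

Consider flipping $\chi_j$. The probability that some $J_i$ equals $j$ is at most $1/4$. The two laws of the $n$ copies of $Z_j$ have Kullback–Leibler divergence at most $3/16$. By Pinsker's inequality, the two data laws are within total variation $1/4+\sqrt{3/32}<2/3$. Under a uniform prior on $\chi$, each sign is therefore missed with probability at least $1/6$, and the expected gap is at least $\delta/180$. ∎

### 5.2 Strongly Convex Empirical Risk Minimization

For $\lambda$-strongly convex Lipschitz losses on the unit ball, ERM has expected excess risk $O(\min\{1,1/(\lambda n)\})$ (Shalev-Shwartz et al. 2009). Our construction matches this bound.

**Corollary 4** Let $0<\lambda\le1$ and $\lambda'=\max\{\lambda,1/n\}$. In dimension $O(n^3\log n)$, there are a distribution and a $\lambda$-strongly convex, 2-Lipschitz loss on the unit ball with the following property. With probability at least $1/2$, every point whose empirical risk is within $c/(\lambda'n^2)$ of the minimum has excess risk at least $c\min\{1,1/(\lambda n)\}$.

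*Proof.* Take $M=1$, $D=\lfloor n/2\rfloor$, $a=10^{-4}/\sqrt D$ and $a'=0$, and use the loss $h(\lambda'\theta,Y)/\lambda'$. Since $a'=0$, the proof of Lemma 3 applies to equal weights, and the block is good with probability at least $1/2$.

On that event the comparison point $r\zeta v_A/\lambda'$ is feasible, because $20r\le1/n$. Hence Eq. (7) holds at $x=\lambda'\theta/r$ whenever $\theta$ has empirical suboptimality at most $\eta r^2/\lambda'$. This tolerance is at least $c/(\lambda'n^2)$. Eq. (6) then gives excess risk at least $c/(\lambda'n)$. ∎

This answers the question of Burla and Livni (2026) on strongly convex objectives, although in polynomial rather than linear dimension. At $\lambda=1/n$, it also raises the tolerance at which all approximate ERMs fail from their order $n^{-3/2}$ to order $n^{-1}$.

Our examples are worst-case constructions, and we have not optimized their constants. The exact order of the weighted estimator's gap in intermediate dimensions remains open.

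## REFERENCES

Bousquet, O., and A. Elisseeff. 2002. "Stability and Generalization". *Journal of Machine Learning Research* 2:499–526.

Burla, T., and R. Livni. 2026. "All ERMs Can Fail in Stochastic Convex Optimization: Lower Bounds in Linear Dimension". *arXiv preprint arXiv:2602.08350*.

Carmon, D., R. Livni, and A. Yehudayoff. 2024. "The Sample Complexity of ERMs in Stochastic Convex Optimization". In *AISTATS 2024*.

Cesa-Bianchi, N., A. Conconi, and C. Gentile. 2004. "On the Generalization Ability of On-Line Learning Algorithms". *IEEE Transactions on Information Theory* 50(9):2050–2057.

Feldman, V. 2016. "Generalization of ERM in Stochastic Convex Optimization: The Dimension Strikes Back". In *NeurIPS 2016*.

Frostig, R., R. Ge, S. M. Kakade, and A. Sidford. 2015. "Competing with the Empirical Risk Minimizer in a Single Pass". In *COLT 2015*.

Glasserman, P., and B. Yu. 2005. "Large Sample Properties of Weighted Monte Carlo Estimators". *Operations Research* 53(2):298–312.

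Hesterberg, T. 1996. "Control Variates and Importance Sampling for Efficient Bootstrap Simulations". *Statistics and Computing* 6(2):147–157.

Hesterberg, T., and B. L. Nelson. 1998. "Control Variates for Probability and Quantile Estimation". *Management Science* 44(9):1295–1312.

Jiang, L., and A. Pananjady. 2026. "Instance-Optimal Stochastic Convex Optimization: Can We Improve upon Sample-Average and Robust Stochastic Approximation?" *arXiv preprint arXiv:2603.25657*.

Johnson, W. B., and J. Lindenstrauss. 1984. "Extensions of Lipschitz Mappings into a Hilbert Space". *Contemporary Mathematics* 26:189–206.

Lam, H., and Z. Wang. 2025. "Control Variates Beyond Mean: Variance Reduction for Nonlinear Statistical Quantities". In *2025 Winter Simulation Conference (WSC)*.

Lam, H., and T. Wang. 2026. "Achieving First-Order Statistical Improvements in Data-Driven Optimization: From No-Free-Lunch to Amplified Decision Perturbation". *arXiv preprint arXiv:2608.04312*.

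Liu, H., and J. Tong. 2024. "Metric Entropy-Free Sample Complexity Bounds for Sample Average Approximation in Convex Stochastic Programming". *arXiv preprint arXiv:2401.00664*.

Shalev-Shwartz, S., O. Shamir, N. Srebro, and K. Sridharan. 2009. "Stochastic Convex Optimization". In *COLT 2009*.

Tsybakov, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer.
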